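# Learning Heuristics for A* Without Reopening: Tight Bounds for Tables, Superlinear Bounds for Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

The heuristic that guides a search algorithm is often learned from sample instances. For A* on $n$ vertices with one learned value per vertex, prior work places the pseudo-dimension between $\Omega(n)$ and $O(n^2\log n)$, and leaves open what happens when the heuristic depends on features of the instance. We study both questions for A* without reopening, with arbitrary edge weights. We prove that the pseudo-dimension of a table of values is $\Theta(n\log^2 n)$, which determines the optimal sample complexity up to a constant factor. Furthermore, we show that near-linearity in the number of parameters fails once each vertex has a $k$-dimensional embedding. The pseudo-dimension is then $\Omega(nk^{2-\eta})$ for $k$ up to a small power of $n$, and $\Omega(n^{1.27}k)$ for $k\ge n^{0.6}$, because the search can act as the decoder of a two-query locally decodable code. Finally, we prove an upper bound of $\widetilde O(n^{1.5}k)$ for embeddings. Both upper bounds hold for every adaptive greedy algorithm with learned priorities.

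## 1 Introduction

A* search [9] repeatedly expands the vertex that minimizes the cost so far plus a heuristic value. When the heuristic is fitted to training instances, we would like to know how many instances are needed for good performance to carry over to new ones. Learned heuristics are rarely consistent, and reopening closed vertices can then take exponential time [14]. A common remedy, and the setting of this paper, is to expand each vertex at most once.

Sakaue and Oki [15] bounded the sample complexity through the pseudo-dimension. For a table with one value per vertex they proved bounds of $\Omega(n)$ and $O(n^2\log n)$. They left heuristics with instance-dependent features to future work. The obstacle is adaptivity: each comparison involves path costs that depend on all earlier comparisons, so one instance can use exponentially many different thresholds.

We count executions by compressing them, and summarize our results in Table 1. For tables we close the gap (section 4). Each vertex can win a comparison in only one step of a run. This lets us reconstruct $N$ executions from a random half of them and $O(n\log(nN))$ further bits. A matching construction stores $\Omega(\log^2 n)$ recoverable bits per vertex.

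One might expect the same near-linear behavior whenever each vertex has its own parameters. We show this is false (section 5). If the heuristic is the inner product of a vertex embedding with an instance vector, the sample complexity can exceed the number of parameters by a polynomial factor. It is nevertheless polynomially smaller than for the same number of shared parameters. We do not determine the exact exponent for embeddings.

**Table 1:** Pseudo-dimension of A* without reopening. Entries marked † are not stated in [15], but follow from its counting argument.

| Heuristic | Parameters | Previous bounds | This paper |
|---|---|---|---|
| Table | $n$ | $\Omega(n)$, $O(n^2\log n)$ | $\Theta(n\log^2 n)$ |
| Embedding | $nk$ | $O(n^2k\log n)$† | $\Omega(nk^{2-\eta})$ for $k\le n^{c(\eta)}$; $\Omega(n^{1.27}k)$ for $k\ge n^{0.6}$; $\widetilde O(n^{1.5}k)$ for all $k$ |
| Shared linear | $p\ge2$ | $O(pn\log n)$† | $\Theta(pn)$ |

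## 2 Related work

Gupta and Roughgarden [8] introduced the analysis of parameterized algorithms by pseudo-dimension. The standard tools [1, 7] count the sign patterns of all comparisons that an algorithm could make. Sakaue and Oki [15] take this approach, and obtain $O(n\log(nW))$ for integer weights at most $W$. Futuhi and Sturtevant [6] obtain sharper guarantees by restricting the graphs or by bounding a surrogate for suboptimality. We restrict neither the graphs nor the performance measure.

Our proofs use several established ideas. The upper bound for tables uses backwards analysis [16] and the light edges of a sampled spanning tree [11]. The upper bound for embeddings combines $\varepsilon$-nets [10] with the random-subset argument of Katz and Trevisan [12]. The lower bounds use bit extraction, as for neural networks [2]. The code in section 5 is built from a Frankl–Wilson intersection polynomial [5] and is in the style of two-server private information retrieval schemes [4, 19]. We claim novelty for its use here, not for codes with such parameters.

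## 3 Background

This section defines the algorithm, the heuristic classes and the complexity measure. Logarithms are base 2, and $n$ is assumed sufficiently large.

**Definition 3.1.** An *instance* is a directed graph with non-negative weights on a fixed, ordered set $V$ of $n$ vertices, with a start $s$ and a goal $t$ reachable from $s$. Given $\rho\in\mathbb R^V$, *A\* without reopening* begins with $s$ open and $g(s)=0$. Each step selects the open vertex $v$ of least *key* $g(v)+\rho(v)$, breaking ties by the order on $V$. If $v=t$, it stops. Otherwise it closes $v$. Each out-neighbor $u$ that is not closed then becomes open, with $g(u)\leftarrow\min\{g(u),g(v)+w(v,u)\}$, where initially $g(u)=\infty$.

Our upper bounds for tables and embeddings need only the following structure, which is close to the adaptive priority algorithms of [3].

**Definition 3.2.** A *greedy procedure* maps each *history* (a sequence of distinct elements of $V$) either to "stop", or to a non-empty set of *candidates* outside the history together with real *offsets* $g(v)$. Given $\rho$, it repeatedly appends the candidate of least key $g(v)+\rho(v)$, with the same tie-breaking. The final history is its *transcript*.

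A* without reopening on a fixed instance is a greedy procedure. So are greedy set cover and nearest-neighbor tours with a learned additive bias per item.

**Definition 3.3.** A *table* has parameter $\theta\in\mathbb R^V$ and $\rho=\theta$. An *embedding* has parameters $\theta_v\in\mathbb R^k$ and $\rho(v)=\langle\theta_v,\phi_x(v)\rangle$, where the features $\phi_x(v)$ are supplied with the instance $x$. A *shared linear* heuristic has $\theta\in\mathbb R^p$ and $\rho(v)=\langle\theta,\phi_x(v)\rangle$.

A *utility* is any function of the instance and the transcript with values in $[0,1]$. Its *pseudo-dimension* $\mathrm{Pdim}$ is the largest $N$ for which there are $N$ instances and $N$ thresholds such that all $2^N$ above/below patterns occur as $\theta$ varies. Let $\Gamma(N)$ be the largest number of tuples of transcripts that $N$ instances can produce. Then $2^{\mathrm{Pdim}}\le\Gamma(\mathrm{Pdim})$.

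To *learn* is to output, from i.i.d. instances and with probability $1-\delta$, a parameter whose expected utility is within $\varepsilon$ of the best. We take $\varepsilon,\delta$ below a small absolute constant and use three known facts.

- **(F1)** $O((\mathrm{Pdim}+\log(1/\delta))/\varepsilon^2)$ instances suffice to learn [13].
- **(F2)** Agnostic learning of all binary functions on $m$ points needs $\Omega((m+\log(1/\delta))/\varepsilon^2)$ examples [17, Theorem 6.8].
- **(F3)** Any $m$ polynomials of degree at most $D$ in $p$ variables take at most $(8eD\max\{1,m/p\})^p$ sign vectors in $\{-,0,+\}^m$ [7, 18].

All our lower bounds use a natural utility: the search *succeeds* if it selects $t$ within a fixed budget of steps.

**Definition 3.4.** A *switchboard of size $m$* consists of $m$ pairs of instances with two properties. No parameter succeeds on both members of a pair. For every choice of one member from each pair, some parameter succeeds on all the chosen members.

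**Lemma 3.5.** A switchboard of size $m$ implies $\mathrm{Pdim}\ge m$, and that learning needs $\Omega((m+\log(1/\delta))/\varepsilon^2)$ instances.

*Proof.* See section A.1.

## 4 Heuristic tables

In this section we determine the pseudo-dimension of tables. See sections A.2 and A.3 for proofs. We begin by reducing counting to reconstruction.

**Lemma 4.1 (Halving).** Let $B$ be non-decreasing. Suppose that for every power of two $N\ge4$ and every $N$ procedures, there is a random seed specifying a set of at most $N/2$ of them with the following property. Each attainable tuple of transcripts can be recovered from the seed, the transcripts in that set, and an advice string, which has at most $B(N)$ bits with probability at least $1/2$. Then $\log\Gamma(N)\le (B(N)+2)\log N+2n\log(n+1)$ for all such $N$.

To recover a transcript, we guess its comparisons and then repair the mistakes. A *contest* of a transcript consists of a step, the selected vertex and one other candidate at that step. A *guess* is a rule that names one of any two candidates at any history. It is *wrong* on a contest if it does not name the selected vertex.

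**Definition 4.2.** A *split* is a pair $(L,R)$ of disjoint non-empty subsets of $V$. It *separates* the pairs with one vertex on each side, and has *weight* $\log\binom{|L|+|R|}{|L|}$. Its *merge word* lists $L\cup R$ in order of selection, with unselected vertices last, recording only the side of each vertex. A *hierarchy* is the set of splits obtained by recursively dividing $V$ in two until singletons remain.

A merge word can be written using at most twice as many bits as the weight. The weights in a hierarchy telescope to $\log n!$.

**Lemma 4.3 (Repair).** Suppose every contest on which a guess is wrong is separated by some split in a family $\mathcal B$. Then the procedure, the guess, $\mathcal B$ and the merge words of $\mathcal B$ determine the transcript.

Now fix $N$ procedures and a table $\rho$. A contest between $u<v$ defines an edge $e=(u,v,c)$ with $c=g(v)-g(u)$. Its *residual* $r_e=\rho(u)-\rho(v)-c$ is the difference of the two keys. The edges from procedure $i$ have *color* $i$. We also add an edge $(u,v,0)$ of color $0$ for every $u<v$.

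We may assume that all residuals are non-zero. Indeed, adding to $\rho(v)$ a sufficiently small positive multiple of the rank of $v$ achieves this and preserves all transcripts. Fix a strict total order $\prec$ on the edges in which $|r_e|$ is non-decreasing.

For $S\subseteq[N]$, let $G_S$ be the multigraph of edges with colors in $S\cup\{0\}$, and let $T_S$ be its minimum spanning tree under $\prec$. Write $\mathrm{top}_S(u,v)$ for the largest edge on the path from $u$ to $v$ in $T_S$. An edge $e=(u,v,c)$ outside $G_S$ is *$S$-light* if $e\prec\mathrm{top}_S(u,v)$, and *$S$-heavy* otherwise.

Informally, a light edge is a finer comparison than the procedures in $S$ can support. The next lemma is the central step. It charges the light edges of all colors to disjoint parts of a single hierarchy.

**Lemma 4.4 (Ownership).** For non-empty $S\subseteq[N]$, let $C(S)=T_S\cup\bigcup_{j\in S}T_{S\setminus j}$.

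1. There is a hierarchy $\mathcal H(S)$, with each split *owned* by one color in $S$, such that every $(S\setminus i)$-light edge of color $i\in S$ is separated by a split owned by $i$.
2. $\mathcal H(S)$ and its owners are determined by the endpoints, colors and relative order of the edges in any subgraph of $G_S$ containing $C(S)$.
3. $|C(S)|\le2(n-1)$. For $i\notin S$, every edge of $C(S\cup i)$ has color $i$ or lies in $C(S)$.

Heavy edges reduce to threshold comparisons on a single number.

**Lemma 4.5.** Let $f_1\prec\dots\prec f_{n-1}$ be the edges of $T_S$, and let $\mu_j=|r_{f_j}|$. From this list of edges and $O(n\log n)$ bits, one can compute reals $\alpha_e,\beta_e$ for every triple $e=(u,v,c)$ such that the following holds. If $e$ is an $S$-heavy edge and $\mathrm{top}_S(u,v)=f_j$, then
$$\operatorname{sign}(r_e)=\operatorname{sign}(\alpha_e+\beta_e\mu_j).$$

Together these lemmas give $B(N)=O(n\log(nN))$.

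**Theorem 4.6.** For greedy procedures with a table, $\log\Gamma(N)=O(n\log N\log(nN))$ for $N\ge2$. Hence every utility has $\mathrm{Pdim}=O(n\log^2 n)$.

For the converse, we make A* read the digits of a number one at a time. Each digit uses up one vertex whose value agrees with the number as far as that digit.

**Lemma 4.7 (Digit reader).** Let $q\ge2$, $J\ge1$ and $K\ge J(2q+1)+2$ be integers. Let $Z\ge0$ and $M\ge(2Z+2)(J+2)$, and let $\psi:\{0,\dots,q-1\}\to\{0,1\}$ be non-constant. There are instances $X^0,X^1$ using at most $3K$ vertices. These comprise *readers* $v_j$ and *clocks* $c_{j,i}$, for $1\le j\le J$ and $1\le i<q$, and auxiliary vertices, each with a prescribed value $0$ or $-2M$ depending only on its role. With budget $2K$:

1. No $\rho$ succeeds on both $X^0$ and $X^1$.
2. Let $d_1,\dots,d_J$ be base-$q$ digits and $y_j=\sum_{l\le j}d_lq^{-l}$. Suppose the auxiliary vertices have their prescribed values and, for some $z_j\in[-Z,Z]$,
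$$\rho(c_{j,i})=z_j-2M,\qquad y_j<\rho(v_j)-z_j<y_j+q^{-j}.$$
Then $\rho$ succeeds on $X^{\psi(d_J)}$.

Sharing prefixes along binary trees lets each vertex hold $\Omega(\log n)$ digits on average, each of $\Omega(\log n)$ bits. This yields our first main result.

**Theorem 4.8.** A* without reopening, with a table, has a switchboard of size $\Omega(n\log^2 n)$. Consequently, in the worst case over utilities, $\mathrm{Pdim}=\Theta(n\log^2n)$, and the optimal sample complexity of learning is
$$\Theta\!\left(\frac{n\log^2n+\log(1/\delta)}{\varepsilon^2}\right).$$

## 5 Heuristics with instance-dependent features

We now allow the heuristic to depend on the instance. See section A.4 for proofs.

### 5.1 Embeddings

Lemma 4.7 depends on the difference between a reader and its clocks, since the common shift $z_j$ is arbitrary. So if a real number is the difference of heuristic values across $\Omega(n)$ disjoint pairs of vertices, then A* can read $\Omega(n)$ of its bits. Storing many numbers in this way is the task of a two-query locally decodable code.

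**Proposition 5.1.** Let $h,r\ge0$ be integers with $2r+1\le h$ and $13\cdot2^h\le n$. Then A* without reopening, with a $k$-dimensional embedding, has a switchboard of size
$$2^{h-1}\binom h{2r+1}\left\lfloor (k-1)\Big/\binom hr\right\rfloor .$$
In each of its instances, all vertices have the same feature vector.

Choosing $r$ gives our second main result.

**Theorem 5.2.** Consider A* without reopening and $\rho(v)=\langle\theta_v,\phi_x\rangle$ with $\theta_v\in\mathbb R^k$.

1. For every $\eta\in(0,1)$ there is $c>0$ such that $\mathrm{Pdim}=\Omega(nk^{2-\eta})$ for $2\le k\le n^c$.
2. $\mathrm{Pdim}=\Omega(n^{1.27}k)$ for $k\ge n^{0.6}$.

The same quantities divided by $\varepsilon^2$ are lower bounds on the sample complexity of learning.

Separate parameters do still help. Any $\sqrt n$ vertices have only $k\sqrt n$ parameters, yet a random set of that size is likely to contain an edge of any large matching of mistakes.

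**Theorem 5.3.** Consider greedy procedures in which the key of $v$ is a polynomial of degree at most $D$ in $\theta_v\in\mathbb R^k$, with coefficients depending arbitrarily on the procedure and the history. Every utility has
$$\mathrm{Pdim}=O\!\left(n^{3/2}k\log^3(Dnk)\right).$$

Embeddings are the case $D=1$.

### 5.2 Shared parameters

When all vertices share the parameters, each parameter can be read at a constant fraction of the steps.

**Proposition 5.4.** For A* without reopening and shared linear heuristics with $p\ge2$, the worst-case pseudo-dimension over utilities is $\Theta(pn)$.

The pseudo-dimension per parameter is therefore of order $\log^2n$ for tables and $n$ for shared heuristics. For wide embeddings it lies between $n^{0.27}$ and $n^{0.5}$, up to logarithmic factors.

## 6 Conclusion

We have determined the sample complexity of learning a heuristic table for A* without reopening (Theorem 4.8). We have also shown that embeddings can need polynomially more samples than they have parameters, though polynomially fewer than shared heuristics of the same size (Theorems 5.2 and 5.3).

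The exponent for wide embeddings remains between $1.27$ and $1.5$. Our results do not cover A* with reopening. Our lower bounds use exponentially fine edge weights, and some such precision is necessary: polynomially bounded integer weights give $O(n\log n)$ for tables [15].

## A Supplementary material: proofs

### A.1 Background

**Proof of Lemma 3.5.** Write the pairs as $(x_i^0,x_i^1)$. By the two defining properties, the instances $x_i^1$ are shattered.

Given a labeled example $(i,b)$, hand the learner the instance $x_i^b$. Convert its output $\theta$ into a classifier that labels $i$ by the member of pair $i$ on which $\theta$ succeeds, arbitrarily if there is none. The accuracy of this classifier is at least the expected utility of $\theta$. The best expected utility equals the best accuracy. The claim follows from (F2). ∎

### A.2 Upper bound for tables

**Proof of Lemma 4.1.** By averaging, some seed gives advice of at most $B(N)$ bits for at least half of the tuples. Each such tuple is determined by one of at most $\Gamma(N/2)$ restrictions and one of fewer than $2^{B(N)+1}$ strings. So $\Gamma(N)\le2^{B(N)+2}\Gamma(N/2)$. Iterate, and use $\Gamma(2)\le(n+1)^{2n}$. ∎

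**Proof of Lemma 4.3.** Suppose the history so far is known. This gives the candidates and the current position in every merge word. Consider each pair of candidates. If a split in $\mathcal B$ separates the pair, take the first such split and eliminate the candidate whose side is not the next letter of its merge word. Otherwise, eliminate the candidate that the guess does not name.

Let $v$ be the vertex truly selected. The next letter of any split containing $v$ is the side of $v$. On an unseparated pair containing $v$, the guess names $v$. So every pair containing $v$ eliminates the other candidate, and $v$ is the only survivor. ∎

**Proof of Lemma 4.4.** Recall that $\mathrm{top}_S(u,v)$ is the least edge $f$ such that the edges $\preceq f$ of $G_S$ connect $u$ and $v$.

*(1)* For $u\ne v$ define, in lexicographic order,
$$d(u,v)=\max_{j\in S}\big(\mathrm{top}_{S\setminus j}(u,v),\,j\big).$$
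To divide a set $U$ with $|U|\ge2$, let $(f,j)$ be the maximum of $d$ over pairs in $U$. The edges $\preceq f$ of $G_{S\setminus j}$ connect all of $U$, and the edges $\prec f$ do not. One edge merges only two components, so the edges $\prec f$ divide $U$ into exactly two parts $L,R$. Give the split $(L,R)$ the owner $j$, and recurse on $L$ and $R$. For $u\in L$ and $v\in R$ we have $\mathrm{top}_{S\setminus j}(u,v)=f$, so $d(u,v)=(f,j)$ by maximality. Thus the split separating a pair is owned by the second coordinate of $d$ at that pair.

Let $e=(u,v,c)$ have color $i$ and be $(S\setminus i)$-light. For $j\ne i$, the graph $G_{S\setminus j}$ contains $e$, so
$$\mathrm{top}_{S\setminus j}(u,v)\preceq e\prec\mathrm{top}_{S\setminus i}(u,v).$$
The second coordinate of $d(u,v)$ is therefore $i$.

*(2)* After color $j$ is deleted, the subgraph still contains $T_{S\setminus j}$, which is then its minimum spanning tree. The construction above uses only these trees and the relative order of their edges.

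*(3)* An edge of a minimum spanning tree remains in the minimum spanning tree of every connected spanning subgraph that contains it. So $T_{S\setminus j}$ contains all edges of $T_S$ not of color $j$. Hence $|T_{S\setminus j}\setminus T_S|$ equals the number of edges of color $j$ in $T_S$. Summing over $j$ gives $|C(S)|\le2(n-1)$.

By the same fact, edges not of color $i$ in $T_{S\cup i}$ lie in $T_S$, and those in $T_{(S\cup i)\setminus j}$ lie in $T_{S\setminus j}$ for $j\in S$. The remaining tree in $C(S\cup i)$ is $T_S$ itself. ∎

**Proof of Lemma 4.5.** Let $\gamma=1+1/n$ and $\kappa_l=\lfloor\log_\gamma\mu_l\rfloor$. The advice consists of the signs of the $r_{f_l}$ and the truncated gaps $\min\{\kappa_{l+1}-\kappa_l,\ n^2+1\}$. For $l\le j$, let $\lambda_{lj}=\gamma^{-\Sigma}$, where $\Sigma$ is the sum of the truncated gaps between $l$ and $j$. We claim that
$$|\lambda_{lj}-\mu_l/\mu_j|\le1/n.$$
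If none of these gaps was truncated, the two numbers lie in $(0,1]$ and are within a factor $\gamma$ of each other. Otherwise both lie in $(0,\gamma^{-n^2}]$, and $\gamma^{n^2}\ge1+n$. This proves the claim.

Given $e=(u,v,c)$, let $P$ index the edges on the tree path from $u$ to $v$, and let $j=\max P$. Summing along the path gives
$$r_e=\alpha_e+\sum_{l\in P}\sigma_l\,r_{f_l},$$
where $\alpha_e$ and the signs $\sigma_l$ depend only on $e$ and the listed triples. Put $\beta_e=\sum_{l\in P}\sigma_l\operatorname{sign}(r_{f_l})\lambda_{lj}$. Then
$$|r_e-\alpha_e-\beta_e\mu_j|\le\tfrac{n-1}{n}\mu_j<\mu_j.$$
A heavy edge has $|r_e|\ge\mu_j$, so the signs agree. ∎

**Proof of Theorem 4.6.** Let $N=4m$. For each attainable tuple, fix a table $\rho$ and an order $\prec$ as in section 4, independently of the seed. The seed is a uniformly random pair of disjoint sets $S,S'\subseteq[N]$ of size $m$. Call the other $2m$ colors *fresh*. The decoder knows the transcripts in $S\cup S'$. It therefore knows, as triples, all edges with colors in $S\cup S'\cup\{0\}$, and any of them can be named with $O(\log(nN))$ bits.

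**The guess.** The advice first lists $C(S)$ in the order $\prec$. This reveals the tree $T_S=\{f_1\prec\dots\prec f_{n-1}\}$. It then gives the bits of Lemma 4.5.

For $i\notin S$ and $j<n$, let $I_{ij}$ be the set of reals $\mu$ such that $\operatorname{sign}(\alpha_e+\beta_e\mu)=\operatorname{sign}(r_e)$ for all $S$-heavy edges $e=(u,v,c)$ of color $i$ with $\mathrm{top}_S(u,v)=f_j$. By Lemma 4.5, this is an open interval containing $\mu_j$. It does not depend on $S'$.

Each endpoint of $\bigcap_{i\in S'}I_{ij}$ is infinite or equals $-\alpha_e/\beta_e$ for an edge $e$ known to the decoder. The advice names both endpoints, and the decoder picks a point $\hat\mu_j$ strictly between them by a fixed rule. So far we have used $O(n\log(nN))$ bits.

For candidates $u<v$ with triple $e$ and $\mathrm{top}_S(u,v)=f_j$, the guess names $u$ exactly when $\alpha_e+\beta_e\hat\mu_j<0$.

**The repairs.** Let $(L_j,R_j)$ be the two components of $\{f_1,\dots,f_{j-1}\}$ joined by $f_j$. These splits form a hierarchy, and $(L_j,R_j)$ separates exactly the pairs with $\mathrm{top}_S=f_j$. The advice continues with three parts.

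- (a) One list containing, for all fresh $i$, the edges of color $i$ in $C(S\cup i)$. An entry gives $i$, the endpoints, and the position of the edge in the order on $C(S)\cup C(S\cup i)$.
- (b) One list of the pairs $(i,j)$ with $i$ fresh and $\hat\mu_j\notin I_{ij}$.
- (c) For each fresh $i$, the merge words of transcript $i$ for a family $\mathcal B_i$. This family consists of the splits owned by $i$ in $\mathcal H(S\cup i)$ and the splits $(L_j,R_j)$ with $(i,j)$ in list (b).

Each list entry takes $O(\log(nN))$ bits. By parts 2 and 3 of Lemma 4.4, the decoder can compute every $\mathcal B_i$ from (a) and (b), so (c) needs no delimiters.

Suppose the guess is wrong on an edge of fresh color $i$. If the edge is $S$-light, it is separated by a split owned by $i$. If it is $S$-heavy with $\mathrm{top}_S=f_j$, then $\hat\mu_j\notin I_{ij}$, so it is separated by $(L_j,R_j)\in\mathcal B_i$. Lemma 4.3 therefore recovers every fresh transcript.

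**The length.** Let $i$ be a uniformly random fresh color. Given the set $S\cup i$, the color $i$ is uniform within it. So in expectation $i$ contributes at most $2n/(m+1)$ entries to (a), and owns splits of total weight $\log(n!)/(m+1)$.

Given $S$ and the set $S'\cup i$, the color $i$ is again uniform within the latter. If $\hat\mu_j\notin I_{ij}$, then among the $m+1$ intervals indexed by $S'\cup i$, the interval $I_{ij}$ has strictly the largest left endpoint or strictly the smallest right endpoint. This has probability at most $2/(m+1)$. The splits $(L_j,R_j)$ depend only on $S$. So in expectation $i$ contributes at most $2n/(m+1)$ entries to (b), with splits of total weight at most $2\log(n!)/(m+1)$.

There are $2m$ fresh colors, so the expected length of the advice is $O(n\log(nN))$. Markov's inequality and Lemma 4.1 give the bound on $\Gamma$ for powers of two, and monotonicity extends it to all $N$. Finally, $N\le\log\Gamma(N)$ forces $N=O(n\log^2n)$. ∎

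### A.3 Lower bound for tables

**Proof of Lemma 4.7.** Put $\Delta=2Z+2$. Stage $j$ consists of the reader $v_j$, the clocks $c_{j,i}$, a vertex $a_j$, and *gates* $b_{j,0},\dots,b_{j,q-1}$. Together with $s$ and $t$, the stages use at most $K$ vertices. There are also two directed *chains*, numbered $0$ and $1$, each with $K$ vertices and edges of weight zero. The other edges are as follows.

| Edge | Weight |
|---|---|
| $s\to v_1$ | $\Delta$ |
| $s\to c_{j,i}$ | $2M+\Delta j+iq^{-j}$ |
| $v_j\to c_{j,i}$, $\ v_j\to a_j$, $\ a_j\to b_{j,i}$ | $0$ |
| $c_{j,i}\to b_{j,i}$ for $i\ge1$ | $M$ |
| $b_{j,i}\to v_{j+1}$ for $j<J$ | $\Delta-iq^{-j}$ |
| $b_{J,i}\to$ head of chain $\psi(i)$ | $\Delta-iq^{-J}$ |

In $X^b$, the last vertex of chain $b$ has an edge of weight zero to $t$. The goal is reachable since $\psi$ is non-constant. The prescribed value is $0$ at $s$, the $a_j$ and the chain heads. It is $-2M$ at the gates, the other chain vertices and $t$.

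*(1)* The runs on $X^0$ and $X^1$ coincide until the last vertex of some chain $b$ is selected. By then all of chain $b$ has been selected. On $X^{1-b}$, all of the other chain must also be selected before $t$. This takes more than $2K$ steps.

*(2)* We show by induction that the search reaches the following state for each $j$. The open vertices are $v_j$, with $g(v_j)=\Delta j-y_{j-1}$, and the clocks of stages $j,\dots,J$, with the $g$-values they received from $s$. The closed vertices are $s$ and those of the earlier stages. For $j=1$ this holds after $s$ is expanded.

In this state, $c_{j,i}$ has key $\Delta j+z_j+iq^{-j}$. The key of $v_j$ lies strictly between $\Delta j+z_j+d_jq^{-j}$ and $\Delta j+z_j+(d_j+1)q^{-j}$. All these keys are at most $\Delta j+Z+1$, which is less than $M$ and less than the key of every later clock. The search now proceeds in three phases.

1. The clocks with $i\le d_j$ are closed. They open their gates with keys at least $M$.
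2. The reader $v_j$ is closed. It opens $a_j$ with key in $(0,\Delta j]$, and lowers the $g$-value of each clock with $i>d_j$ to $g(v_j)$. These clocks now have negative keys. So do their gates, which receive $g$-value $g(v_j)+M$. Hence all gates with $i>d_j$ are closed before $a_j$. Any vertex they open has key at least $M$.
3. The vertex $a_j$ is closed. It gives $g$-value $g(v_j)$ to the gates that are not closed, namely those with $i\le d_j$. These have negative keys and their successors have positive keys, so they are closed next.

For $j<J$ this leaves $g(v_{j+1})=g(v_j)+\Delta-d_jq^{-j}=\Delta(j+1)-y_j$, completing the induction.

After stage $J$, only chain heads are open. The head of chain $\psi(d_J)$ has key $\Delta(J+1)-y_J$, and the other head has a strictly larger, positive key. So the former is selected, and the rest of its chain follows with negative keys. On $X^{\psi(d_J)}$ the goal is selected next, after at most $2K$ steps in total. ∎

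**Proof of Theorem 4.8.** Let $q=2^h$ be the largest power of two with $7q^2\le n$. Take $Z=0$, $M=2(q+1)$ and $K=2q^2$. Reserve $6q^2$ vertices for the clocks and auxiliary vertices of Lemma 4.7, with the same roles in all instances. Give the clocks the value $-2M$ and the auxiliary vertices their prescribed values. Vertices unused by an instance are isolated in it.

Arrange $q^2$ further vertices as the leaves of $q$ complete binary trees of depth $h$. At each tree node of height $l\in\{1,\dots,h\}$, store $2^{l-1}$ arbitrary base-$q$ digits. There are $q^2h/2$ digits, and so $q^2h^2/2$ bits. For a leaf $v$, concatenate the digits from the root downwards to get $d_1(v),\dots,d_{q-1}(v)$, and set
$$\rho(v)=\sum_{j=1}^{q-1}d_j(v)q^{-j}+q^{-q}.$$

Consider one stored bit. It equals $\psi(d_J(v^*))$ for some leaf $v^*$ and position $J$, where $\psi$ extracts one binary digit. List the other leaves of the same tree as $v_1,\dots,v_{q-1}$, in decreasing order of the height of their lowest common ancestor with $v^*$. Those with height $l$ occupy positions $q-2^l+1,\dots,q-2^{l-1}$, and share their first $q-2^{l-1}$ digits with $v^*$. So $v_j$ shares its first $j$ digits with $v^*$.

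Lemma 4.7 therefore applies with readers $v_1,\dots,v_J$, the digits of $v^*$, and $z_j=0$. The resulting pair of instances depends on the location of the bit but not on the stored values, and $\rho$ succeeds on the member indexed by that bit. These pairs form a switchboard of size $q^2h^2/2=\Omega(n\log^2n)$. The remaining claims follow from Lemma 3.5, Theorem 4.6 and (F1). ∎

### A.4 Instance-dependent features

**Proof of Proposition 5.1.** Let $A,A'$ range over the $(2r+1)$-subsets of $[h]$, and $Q$ over its $r$-subsets.

**The code.** Given reals $\xi_A$, define for each $U\subseteq[h]$ a vector $\omega_U$ of dimension $\binom hr$ by
$$\omega_U(Q)=\sum_{A'\supseteq Q}(-1)^{|A'\cap U|}\,\xi_{A'}.$$
Let $P(y)=\prod_{l=1}^r(y-2l+1)$. It vanishes at the odd numbers $1,3,\dots,2r-1$, but not at $2r+1$.

For fixed $A$, the function $A'\mapsto P(|A\cap A'|)$ is a linear combination of indicators $\mathbb 1[Q'\subseteq A']$ with $|Q'|\le r$. Each of these is a multiple of $\sum_{Q\supseteq Q'}\mathbb 1[Q\subseteq A']$, because all $A'$ have the same size. So there is a vector $\varphi_A$, independent of $\xi$, with
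$$\sum_{Q\subseteq A'}\varphi_A(Q)=\frac{P(|A\cap A'|)}{2P(2r+1)}\quad\text{for all }A'.$$
Writing $\oplus$ for symmetric difference, we obtain
$$\langle\varphi_A,\ \omega_U-\omega_{U\oplus A}\rangle=\sum_{A'}\frac{P(|A\cap A'|)\,\big(1-(-1)^{|A\cap A'|}\big)}{2P(2r+1)}\,(-1)^{|A'\cap U|}\xi_{A'}=(-1)^{|A\cap U|}\xi_A.\tag{1}$$
Indeed, terms with $|A\cap A'|$ even vanish through the second factor. Terms with $|A\cap A'|$ odd vanish through $P$, unless $A'=A$.

**The instances.** Let $J_0=2^{h-1}$. Let each $\xi_A\in(0,1)$ have a binary expansion consisting of $J_0$ arbitrary bits followed by a single $1$. Let $Z$ bound $|\langle\varphi_A,\omega_U\rangle|$ over all $A$, $U$ and the finitely many choices of bits. Put $q=2$, $M=(2Z+2)(J_0+2)$ and $K=5J_0+2$.

For each $U$, create a reader with embedding $(\omega_U,0)$ and a clock with embedding $(\omega_U,-2M)$. An auxiliary vertex has its prescribed value in the last coordinate and zeros elsewhere. This uses at most $2^{h+1}+3K\le13\cdot2^h$ vertices.

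To read bit $J$ of $\xi_A$, give every vertex the feature vector $(\varphi_A,1)$. There are $J_0$ sets $U$ with $|A\cap U|$ even. Take distinct such sets $U_1,\dots,U_J$, and in stage $j$ use the reader of $U_j$ and the clock of $U_j\oplus A$. With $z_j=\langle\varphi_A,\omega_{U_j\oplus A}\rangle$, equation (1) gives $\rho(v_j)=z_j+\xi_A$, while $\rho(c_{j,1})=z_j-2M$. Lemma 4.7 applies with $\psi$ the identity, and gives a switchboard of size $J_0\binom h{2r+1}$.

Finally, place $\lfloor(k-1)/\binom hr\rfloor$ independent copies of the code in disjoint blocks of coordinates, sharing the last coordinate. Each instance sets its features to zero on the blocks it does not read. The sizes of the switchboards add. ∎

**Proof of Theorem 5.2.** Let $h=\lfloor\log(n/13)\rfloor$ and $k'=k-1$. Whenever $2r+1\le h$ and $\binom hr\le k'$, Proposition 5.1 gives a switchboard of size
$$\Omega\!\left(nk\binom h{2r+1}\Big/\binom hr\right).\tag{2}$$

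*(1)* Let $a=8^{-1/\eta}$ and $c=a/2$. Let $r$ be least with $\binom h{r+1}>k'$, so that $\binom hr\le k'$. For large $n$ we have $\binom h{\lfloor ah\rfloor}\ge2^{\lfloor ah\rfloor}>n^c$, and so $r+1\le ah\le h/8$. If $r\ge1$, then $k'\ge(h/r)^r\ge8^{r/\eta}$. Thus $8^r\le(k')^\eta$ in all cases. Now
$$\frac{\binom h{2r+1}}{\binom hr}=\frac{\binom{h-r}{r+1}}{\binom{2r+1}r}\ge\frac{2^{-r-1}\binom h{r+1}}{4^r}\ge\frac{k'}{2\cdot8^r}\ge\frac{(k')^{1-\eta}}2 .$$
The first inequality uses $(h-r-l)/(h-l)\ge1/2$ for $0\le l\le r$. Substituting into (2) gives $\Omega(nk^{2-\eta})$.

*(2)* Take $r=\lfloor h/7\rfloor$, and let $H$ be the binary entropy. Then $\binom hr=n^{H(1/7)+o(1)}$ and $\binom h{2r+1}=n^{H(2/7)+o(1)}$. We have $H(1/7)<0.592$ and $H(2/7)>0.863$. So (2) applies for $k\ge n^{0.6}$, and gives $\Omega(n^{1.27}k)$.

Lemma 3.5 completes both cases. ∎

**Proof of Theorem 5.3.** Lemmas 4.1 and 4.3 do not use the form of the keys, so they apply here. Fix $N$ procedures and an attainable tuple of transcripts.

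Any parameter $\theta'$ defines a guess, which names the candidate of smaller key under $\theta'$, with the usual tie-breaking. Let $E_i(\theta')$ be the graph on $V$ formed by the contests of transcript $i$ on which this guess is wrong. It has no edges if $\theta'$ reproduces transcript $i$.

Let $\ell=\lceil\sqrt n\rceil$. For an $\ell$-subset $U\subseteq V$, define
$$F(U,\theta')=\{i\in[N]: E_i(\theta')\text{ has an edge inside }U\}.$$
For fixed $U$, this set is determined by the signs of at most $Nn^2$ polynomials of degree at most $D$ in $k\ell$ variables. By (F3), the number of distinct sets $F(U,\theta')$, over all $U$ and $\theta'$, is at most $e^\Lambda$ with $\Lambda=O(k\sqrt n\log(DnN))$.

Let the seed consist of $N/2$ independent uniform indices, forming a set $S$. A fixed set of size greater than $2(\Lambda+1)$ avoids $S$ with probability at most $e^{-\Lambda-1}$. So with probability at least $1-1/e$, every $\theta'$ that reproduces the transcripts in $S$ satisfies
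$$|F(U,\theta')|\le2(\Lambda+1)\quad\text{for all }U.\tag{3}$$
The decoder picks such a $\theta'$ by a fixed rule from the transcripts in $S$.

Let $\nu_i\le n/2$ be the size of a maximum matching of $E_i(\theta')$, and draw $U$ uniformly. A given pair lies in $U$ with probability $\pi=\ell(\ell-1)/(n(n-1))$. Two disjoint pairs both lie in $U$ with probability at most $\pi^2$. For $n\ge4$ we have $1/(2n)\le\pi\le2/n$, so $\nu_i\pi\le1$. By inclusion–exclusion,
$$\Pr[i\in F(U,\theta')]\ge\nu_i\pi-\tfrac12(\nu_i\pi)^2\ge\frac{\nu_i}{4n}.$$
Summing over $i$ and applying (3) gives $\sum_i\nu_i\le8n(\Lambda+1)$.

The endpoints of a maximum matching cover all edges of $E_i(\theta')$. For each such endpoint $v$, the advice lists $(i,v)$ and the merge word of $(\{v\},V\setminus\{v\})$ in transcript $i$, using $O(\log(nN))$ bits. Lemma 4.3 then recovers all transcripts. Lemma 4.1 gives
$$\log\Gamma(N)=O\big(n^{3/2}k\log^3(DnN)\big),$$
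and $N\le\log\Gamma(N)$ forces $N=O(n^{3/2}k\log^3(Dnk))$. ∎

**Proof of Proposition 5.4.** For the lower bound, set $\theta_p=1$ and use that coordinate to give the clocks and auxiliary vertices their values. Let each of $\theta_1,\dots,\theta_{p-1}$ have a binary expansion consisting of $J_0=\lfloor(n-6)/15\rfloor$ arbitrary bits followed by a $1$. To read a bit of $\theta_l$, give all readers the $l$-th unit vector as their feature. Lemma 4.7 with $q=2$, $Z=0$, $M=2(J_0+2)$ and $K=5J_0+2$ gives a switchboard of size $(p-1)J_0$.

For the upper bound, every finite $g$-value is the length of a simple path $s=u_0,\dots,u_l$, in which each vertex last had its value strictly lowered by its predecessor. Suppose $j'\ge j+2$ and $(u_j,u_{j'})$ is an edge. When $u_j$ was expanded, $u_{j'}$ was not yet closed, so its value became at most $g(u_j)+w(u_j,u_{j'})$. It was later strictly lowered to a value at least $g(u_j)+w(u_j,u_{j+1})$. Hence $w(u_j,u_{j+1})<w(u_j,u_{j'})$.

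So $u_{j+1}$ is the unique nearest out-neighbor of $u_j$ among the later vertices of the path, and the path is determined by its vertex set. Across all $\theta$, an instance therefore has at most $2^n$ pairs $(v,g(v))$. Its transcript is determined by the signs of at most $4^n$ affine functions of $\theta$. By (F3), shattering $N\ge p$ instances requires $2^{N/p}\le8e\cdot4^n\cdot N/p$, which gives $N=O(pn)$. ∎
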